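# The Attainable Convergence Rates of Smooth Initialization-Free Economic Dispatch Under Capacity Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, the convergence rates that smooth differential equations can achieve for economic dispatch with quadratic costs and capacity limits are determined. The algorithms considered have finitely many ultimately bounded states, and their first and second derivatives are bounded on bounded sets, uniformly in time. The error bound must be uniform in the starting time, over bounded sets of initial states, and over a compact set of loads on which the binding limits change while some generator is always unsaturated. For nondecreasing $\omega$, a bound $Ce^{-\omega(t)}$ is attainable if and only if $\int_1^\infty\omega(t)t^{-2}dt<\infty$, which excludes uniform exponential convergence. For time-invariant algorithms, it is attainable if and only if $\omega(t)=O(\log t)$. A time-invariant real-analytic algorithm in this class always has a non-optimal equilibrium at some load. These limits hold even for centralized algorithms. All attainable rates are achieved by a distributed algorithm on any connected undirected graph, with one designated agent and a small gain that depends on the problem data but not on the initial state.**

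***Index Terms*—Economic dispatch, initialization-free algorithms, smooth vector fields, convergence rates, fundamental limits.**

## I. Introduction

Economic dispatch divides a load among generators at least cost, subject to their capacity limits. Loads change without notice, so a dispatch controller has to converge from whatever state it is in when a change occurs. Such a controller is called initialization-free.

Distributed controllers of this kind are obtained from nonsmooth penalties in [2] and from projections in [3]. Under strong convexity and constraint qualifications, augmented primal-dual flows converge exponentially, either globally [4], [5] or semi-globally [6]. The vector fields of all these methods are nondifferentiable.

Smooth vector fields are of interest because the standard singular perturbation and averaging theorems require them. Bai, Ye, Sun and Hu [1] combine consensus estimators with the smooth multiplier dynamics of [7]. They prove exponential convergence when capacity limits are absent. With the limits, they prove only practical stability, and the multipliers must start positive. The recent multiplier dynamics of [8] converge exponentially, but their smoothed version solves a barrier approximation. Sublinear rates at boundary solutions are known for particular methods, such as the Bregman methods in [9]. In analog computation, polynomial systems can evaluate $|a-b|$ with an input-independent asymptotic exponent [10], which is weaker than an error bound uniform in the input.

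These results leave open whether the loss in [1] belongs to one design or to smoothness itself. The implicit function theorem shows that an exact smooth algorithm has a singular equilibrium Jacobian where the optimal dispatch has a kink. By itself, this does not bound the output error, since slow modes may be unobservable and the state need not converge at all.

In this paper, the question is settled for smooth, finite-dimensional, ultimately bounded algorithms, with error bounds uniform in the load, the starting time and bounded initial states.

1. The attainable rates $e^{-\omega(t)}$ are exactly those with $\int_1^\infty\omega(t)t^{-2}dt<\infty$.
2. Time-invariant algorithms attain every polynomial rate and no faster one.
3. Time-invariant real-analytic algorithms cannot converge to the optimum from every initial state.

To the author's knowledge, no such characterization was previously available.

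Several classical ideas are used. The lower bounds combine Perron's triangularization [12] with the principle, familiar from topological persistence [13], that a Lipschitz function has few deep valleys. The resulting integral condition has the form of Ingham's condition on Fourier decay [11]. The analytic obstruction rests on the even number of half-branches of a real analytic curve [14]. The algorithms use comparators modeled on amplifier cascades [15] and super-regeneration [16]. Marino's metastability theorem [17] is a qualitative precursor for the limits of such devices.

Section II collects the tools, and Section III defines the problem. The limits and the matching algorithm are stated in Section IV. Section V treats examples and Section VI concludes. The main proofs are in the appendices.

## II. Preliminaries

The all-ones vector is $\mathbf 1$, the $q$th unit vector is $e_q$, and $D^+$ is the upper right derivative. The letters $C$ and $c$ denote positive constants that may change from line to line.

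Two $C^\infty$ functions are fixed. The function $\psi\ge0$ is even, vanishes on $[-1,1]$, and satisfies $\psi(s)\ge|s|-2$. The function $\phi:\mathbb R\to[0,1]$ equals $0$ for $s\le-1$ and $1$ for $s\ge1$.

For a connected undirected graph with weights $a_{ij}$ and Laplacian $L$, the matrix $M=L+e_qe_q^T$ is positive definite, and $M\mathbf 1=e_q$.

**Lemma 1** (Perron; see [12]). *Let $A(t)$ be bounded and continuous on $[0,\infty)$. There is an orthogonal $C^1$ matrix $Q(t)$ such that $U=Q^TAQ-Q^T\dot Q$ is bounded and upper triangular.*

**Lemma 2** [18], [19]. *(a) Let $f_1,f_2$ be continuous subanalytic functions on a compact subanalytic set, with $f_2=0$ wherever $f_1=0$. Then $|f_2|\le C|f_1|^\theta$ for some $\theta>0$.*

*(b) Let $Z\subset\mathbb R^p\times\mathbb R$ be a bounded semianalytic set of dimension at most one. For small $g_1>0$, its part over $0<g<g_1$ is a finite disjoint union of graphs $x=\gamma(g^{1/m})$, where $m$ is a positive integer and $\gamma$ is analytic near $0$.*

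**Lemma 3.** *Let $\zeta\in C^k[0,\tau]$ and $m_\zeta=\tau^{-1}\int_0^\tau|\zeta|$. For $0\le j<k$,*
$$\tau^j|\zeta^{(j)}(\tau)|\le Cm_\zeta+\tau^k\sup|\zeta^{(k)}|.$$
*If $\zeta^{(k)}\ge0$, then also $\tau^j\zeta^{(j)}(\tau)\ge-Cm_\zeta$. Here $C$ depends only on $k$.*

*Proof.* Divide $[0,\tau]$ into $2k$ equal parts. In every second part, choose a node where $|\zeta|\le2km_\zeta$. The interpolating polynomial $\pi$ of degree less than $k$ satisfies $\tau^j|\pi^{(j)}(\tau)|\le Cm_\zeta$.

By Rolle's theorem, there are points $s_0>\dots>s_{k-1}$ with $(\zeta-\pi)^{(j)}(s_j)=0$. Integrating successively from $s_{k-1},\dots,s_0$ gives the first claim. If $\zeta^{(k)}\ge0$, the same integrations give $(\zeta-\pi)^{(j)}\ge0$ on $[s_j,\tau]$, and the second claim follows. □

## III. Problem Formulation

As in [1], consider $n$ buses with loads $P_{Di}$ and the problem
$$\begin{aligned}&\text{minimize }\sum_{i=1}^n(a_iP_{Gi}^2+b_iP_{Gi}+c_i)\\&\text{subject to }\mathbf 1^TP_G=\mathbf 1^TP_D,\qquad P_{Gi}^{\min}\le P_{Gi}\le P_{Gi}^{\max},\end{aligned}\tag{1}$$
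where $a_i>0$ and $P_{Gi}^{\min}<P_{Gi}^{\max}$. A bus without a generator has $P_{Gi}\equiv0$.

The *thresholds* of generator $i$ are $\underline\lambda_i=2a_iP_{Gi}^{\min}+b_i$ and $\bar\lambda_i=2a_iP_{Gi}^{\max}+b_i$. Let $S_i(\lambda)$ be the projection of $(\lambda-b_i)/(2a_i)$ onto its capacity interval, and let $S=\sum_iS_i$. The solution of (1) is $P_{Gi}^*=S_i(\lambda^*)$, where $S(\lambda^*)=\mathbf 1^TP_D$. It is piecewise affine in $P_D$.

**Assumption 1.** *The agents communicate over a connected undirected graph.*

**Assumption 2.** *The load belongs to a compact set $\mathcal D$. For each load in $\mathcal D$, problem* (1) *is feasible and some generator is strictly between its limits at the optimum.*

**Assumption 3.** *The set $\mathcal D$ contains a segment $P_D^\circ+gw$, $|g|\le g_0$, along which some $P_{Gi}^*$ is not differentiable at $g=0$.*

Assumption 3 says that a limit becomes binding within the operating range. The load $P_D^\circ$ is called a *breakpoint*. After $g_0$ is reduced, $P_{Gi}^*=\beta_0+\beta_1g+\beta_2|g|$ with $\beta_2\ne0$. Any dispatch algorithm must therefore make the normalized output
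$$y=(P_{Gi}-\beta_0-\beta_1g)/\beta_2\tag{2}$$
approach $|g|$.

**Definition 1.** A *smooth solver* is a system
$$\dot x=F(t,x,P_D),\qquad P_G=H(t,x,P_D),\qquad x\in\mathbb R^p,\quad t\ge0,$$
defined for loads in a neighborhood of $\mathcal D$, with two properties.

1. The maps $F,H$ and their first and second derivatives in $(x,P_D)$ are continuous. They are bounded, uniformly in $t$, for bounded $x$ and $P_D\in\mathcal D$.
2. There is $R_0$ such that, for constant loads in $\mathcal D$, every solution exists for all future time and satisfies $\|x(t)\|\le R_0$ for $t\ge t_0+T_B$. Here $T_B$ depends only on a bounded set $B$ containing $x(t_0)$.

The solver is *time-invariant* if $F$ and $H$ do not depend on $t$.

**Definition 2.** Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. A solver *has rate* $e^{-\omega}$ if, for every bounded $B\subset\mathbb R^p$, there is $C$ such that
$$\|P_G(t_0+t)-P_G^*\|\le Ce^{-\omega(t)}$$
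for all $t_0,t\ge0$, all $x(t_0)\in B$ and all constant loads in $\mathcal D$.

**Remark 1.** *Uniformity in $t_0$ and $x(t_0)$ means that neither the state nor a clock is reset when the load changes. Uniformity in the load gives one settling time for the whole operating range. It is stronger than exponential convergence at each load with a load-dependent constant, which the results below do not exclude.*

## IV. Main Results

Section IV.A gives the lower bounds, Section IV.B gives the algorithm, and Section IV.C combines them.

### A. Limits on All Smooth Solvers

No communication constraint is imposed in this subsection.

**Theorem 1.** *Suppose that Assumptions 2 and 3 hold. If a smooth solver has rate $e^{-\omega}$, then*
$$\int_1^\infty\frac{\omega(t)}{t^2}\,dt<\infty.\tag{3}$$

*Proof.* The argument is given in Appendix A. □

**Theorem 2.** *Suppose that Assumptions 2 and 3 hold. If a time-invariant smooth solver with $p$ states has rate $e^{-\omega}$, then $e^{-\omega(t)}\ge ct^{-2p}$ for all $t\ge1$.*

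*Proof.* The argument is given in Appendix B. □

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold. Let a time-invariant smooth solver have real-analytic $F$ and $H$. Then every neighborhood of the breakpoint contains a load in $\mathcal D$ at which the solver has an equilibrium with $P_G\ne P_G^*$.*

*Proof.* The argument is given in Appendix C. □

Thus, although the positivity condition in [1] could be replaced by another restriction, no ultimately bounded, time-invariant analytic design can dispense with all restrictions on the initial state.

**Remark 2.** *The proofs use* (1) *only through* (2), *so they apply to every parametric problem whose solution is piecewise affine with a kink. Moreover, Theorem 1 uses ultimate boundedness only to obtain one bounded trajectory at the breakpoint, and Theorem 2 only to obtain one equilibrium there. Conserved quantities, such as those of consensus estimators, do not avoid these two bounds.*

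### B. Algorithm Design

*1) Smooth Comparators:* A *comparator* is a $C^\infty$ system with state $\xi$, continuous scalar input $u$ and output $\sigma\in[0,1]$, with derivative bounds as in Definition 1. Its solutions are required to exist for all future time, with $\|\xi(t)\|$ bounded in terms of $\sup_{[t-2,t]}|u|$ alone.

It has *resolution* $\varepsilon(T)$, where $\varepsilon$ decreases to zero on some interval $[T_0,\infty)$ with $T_0\ge1$, if for all $T\ge T_0$, all $t$ and all states $\xi(t-T)$,
$$\begin{aligned}u\ge\varepsilon(T)\text{ on }[t-T,t]&\ \Longrightarrow\ \sigma(t)=1,\\u\le-\varepsilon(T)\text{ on }[t-T,t]&\ \Longrightarrow\ \sigma(t)=0.\end{aligned}$$

Two designs are used. The first is a chain of $k$ integrators, all damped by the last state:
$$\dot\xi_j=\xi_{j-1}-\psi(\xi_k)\xi_j,\quad j=1,\dots,k,\qquad\xi_0=u,\qquad\sigma=\phi(\xi_k).\tag{4}$$
The second is an amplifier with a scheduled gain $\kappa(t)$, followed by a latch:
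$$\dot\xi_1=u+\kappa(t)\xi_1-\psi(\xi_1)\xi_1,\qquad\dot\xi_2=12\xi_1-\psi(\xi_2)\xi_2,\qquad\sigma=\phi(\xi_2).\tag{5}$$

**Lemma 4.** *(a) System* (4) *is a comparator with resolution $C_kT^{-k}$.*

*(b) For every nondecreasing $\omega\ge0$ satisfying* (3), *there is a $C^\infty$ function $\kappa:\mathbb R\to[-1,1]$ for which* (5) *is a comparator with resolution $\varepsilon(T)\le8e^{-\omega(T)}$.*

*Proof.* The argument is given in Appendix D. □

*2) Distributed Algorithm:* Following the architecture of [1], one agent $q$ integrates the power mismatch, and the others follow its price. Set $a_{q0}=1$ and $a_{i0}=0$ for $i\ne q$. The updating laws are
$$\begin{aligned}\dot z_i&=-\sum_ja_{ij}(z_i-z_j)-a_{i0}z_i+P_{Di}-P_{Gi},\\\dot\lambda_i&=-\sum_ja_{ij}(\lambda_i-\lambda_j)-a_{i0}(\lambda_i-\lambda_0),\\\dot\lambda_0&=\delta z_q.\end{aligned}\tag{6}$$

Each generator runs two comparators, with inputs $\lambda_i-\underline\lambda_i$ and $\lambda_i-\bar\lambda_i$ and outputs $\underline\sigma_i$ and $\bar\sigma_i$. Let $R_i$ be a bounded $C^\infty$ function equal to $(\lambda-b_i)/(2a_i)$ on $[\underline\lambda_i-1,\bar\lambda_i+1]$. The generation reference is
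$$P_{Gi}=(1-\underline\sigma_i)P_{Gi}^{\min}+\underline\sigma_i\big[(1-\bar\sigma_i)R_i(\lambda_i)+\bar\sigma_iP_{Gi}^{\max}\big].\tag{7}$$
Only $z_i$ and $\lambda_i$ are transmitted. If (5) is used, the clocks of the agents may have arbitrary offsets.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that the comparators have resolution $\varepsilon$. There is $\delta^*>0$, independent of the initial state, such that for $0<\delta<\delta^*$ the algorithm* (6), (7) *is a smooth solver with the following property.*

*For every bounded set $B$, there are $C,c,t_1>0$ such that, for every $t_0$, every initial state in $B$, and every load trajectory in $\mathcal D$ with Lipschitz constant $v\ge0$,*
$$\|P_G(t)-P_G^*(P_D(t))\|\le C\big(\varepsilon(T/3)+e^{-cT}+vT\big)\tag{8}$$
*whenever $3T_0\le T\le t-t_0-t_1$.*

*Proof.* The argument is given in Appendix E. □

### C. The Attainable Rates

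**Corollary 1.** *Suppose that Assumptions 1–3 hold, and let $\omega\ge0$ be nondecreasing.*

1. *A smooth solver with rate $e^{-\omega}$ exists if and only if* (3) *holds.*
2. *A time-invariant smooth solver with rate $e^{-\omega}$ exists if and only if $\omega(t)=O(\log t)$ as $t\to\infty$.*

*In both cases, the solver can be taken to be distributed and $C^\infty$.*

*Proof.* Necessity follows from Theorems 1 and 2.

For sufficiency, put $v=0$ and $T=t-t_0-t_1$ in (8). Then $T/3\ge(t-t_0)/4$ for large elapsed times. Bounded elapsed times are covered because (7) is bounded.

For the first claim, apply Lemma 4(b) to $\omega(4\,\cdot)$. The exponential term in (8) is absorbed because $\omega(t)/t\le\int_t^\infty\omega(s)s^{-2}ds\to0$. For the second claim, apply Lemma 4(a) with $k$ large. □

**Remark 3.** *With* (4), *the rate $t^{-k}$ costs at most $2k+3$ states per agent, while Theorem 2 requires at least $k/2$ states in total. On a fixed network, a time-invariant solver therefore needs $\Theta(k)$ states. The best constant is not determined here. For small $v$, taking $T=v^{-1/(k+1)}$ in* (8) *also gives an asymptotic tracking error $O(v^{k/(k+1)})$.*

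## V. Case Studies

The examples below are worked analytically.

### A. The IEEE 9-Bus System

With the data in [1, Table I], generator 2 reaches its limit of 400 MW at the price $9.402$. Generators 1 and 3 then supply about 474.39 MW and 148.55 MW, and both are unsaturated. At the total load of about 1022.94 MW, the share of an additional megawatt assigned to generator 2 falls from about $0.378$ to $0$. Assumptions 2 and 3 hold on a small load interval around this value.

By Corollary 1, the rate $\exp(-t/\log^2(t+10))$ is attainable on this interval, whereas $\exp(-t/\log(t+10))$ is not.

At the breakpoint, $P_{G2}^*=P_{G2}^{\max}$ and the associated multiplier is zero. The law $\dot\alpha_2=\bar m_{21}\alpha_2(P_{G2}-P_{G2}^{\max})$ of [1] gives
$$\log\frac{\alpha_2(t)}{\alpha_2(0)}=\bar m_{21}\int_0^t(P_{G2}-P_{G2}^*)\,ds.$$
On any trajectory with $\alpha_2(0)>0$ that converges to the saddle point, the dispatch error is therefore not integrable. By contrast, (4), (6) and (7) with $k=2$ give an error $O(t^{-2})$ on the whole interval.

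### B. Role of the Hypotheses

Consider the normalized task $y\to|g|$. A uniform exponential bound becomes possible if any of the following requirements is dropped.

*1) Smoothness:* Take $\dot x=|g|-x$ and $y=x$.

*2) Arbitrary Initial States:* Take $\dot x=x+g-\psi(x)x$, $x(0)=0$ and $y=g(2\phi(x)-1)$. Then $x=g(e^t-1)$ until $|x|=1$, and $y=|g|$ afterwards. The error is at most $2/(e^t-1)$.

*3) Bounded Derivatives:* The output $y=g\tanh(e^tg)$ has error at most $e^{-t}$.

## VI. Conclusion

The uniform convergence rates of smooth, ultimately bounded, initialization-free dispatch algorithms have been characterized for quadratic costs and load ranges containing a breakpoint, with some generator always unsaturated. They are given by the integral condition (3) in general and are polynomial in the time-invariant case. Time-invariant analytic algorithms in this class need a restriction on their initial states. The matching distributed algorithm requires a sufficiently small gain, may violate the capacity limits during transients, and does not treat line flow constraints.

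## Appendix A: Proof of Theorem 1

Let $\bar x(t)$, $t\ge0$, be a bounded solution at $g=0$, and let $B$ be the closed unit neighborhood of its range. Let $E(T)$ be the supremum of $\big|y(t_0+T)-|g|\big|$ over $t_0\ge0$, $x(t_0)\in B$ and $|g|\le g_0$. By hypothesis, $E(T)\le Ce^{-\omega(T)}$.

With $\tilde x=x-\bar x$, Taylor's formula gives
$$\dot{\tilde x}=A(t)\tilde x+b(t)g+r_1,\qquad y=\bar y(t)+l(t)^T\tilde x+l_0(t)g+r_2.$$
The coefficients are bounded. For $\|\tilde x\|\le1$, the remainders are $O(\|\tilde x\|^2+g^2)$, and $\partial r_1/\partial\tilde x=O(\|\tilde x\|+|g|)$, uniformly in $t$.

**Lemma 5.** *Let $I=[t_0,t_0+T]$. Suppose that $d/dt-A(t)$ has a linear right inverse $G$ on $C(I,\mathbb R^p)$ with*
$$\|Gf\|_\infty\le\Gamma\|f\|_\infty,\qquad\|(Gf)(t_0+T)\|\le\Gamma_1\|f\|_\infty,$$
*where $\Gamma,\Gamma_1\ge1$. Then $E(T)\ge c\,\Gamma^{-2}\Gamma_1^{-1}$, with $c$ independent of $I$.*

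*Proof.* Put $\epsilon=c_0\Gamma^{-2}\Gamma_1^{-1}$, with $c_0$ small. For $g=\pm\epsilon$, consider the map $\tilde x\mapsto G(bg+r_1)$ on the ball
$$\|\tilde x\|_\infty\le(\|b\|_\infty+1)\Gamma\epsilon.$$
On this ball, $\|r_1\|_\infty\le C\Gamma^2\epsilon^2\le\epsilon$, so the ball is mapped into itself. The Lipschitz constant of the map is at most $C\Gamma^2\epsilon\le1/2$. Its fixed point gives a trajectory of the solver starting in $B$.

The terminal outputs of the two trajectories are
$$y_\pm=\bar y\pm\epsilon(l^TGb+l_0)+O(\Gamma_1\Gamma^2\epsilon^2).$$
Hence $|y_++y_--2\bar y|\le\epsilon$ for small $c_0$. The same combination of the three targets equals $2\epsilon$, so $4E(T)\ge\epsilon$. □

*Step 1: Every window contains a deep valley.* Apply Lemma 1 and put $\Phi_j(t)=\int_0^tU_{jj}$. These $p$ functions have a common Lipschitz constant $K>0$. For a window $I$ of length $T\ge1$, define
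$$h(I)=\max_j\ \max_{\substack{s_1\le s\le s_2\\s_1,s_2\in I}}\big(\min\{\Phi_j(s_1),\Phi_j(s_2)\}-\Phi_j(s)\big).$$

Let $t_j$ maximize $\Phi_j$ on $I$. The equation $\dot\zeta=U_{jj}\zeta+f$ has the solution
$$\zeta(t)=\int_{t_j}^te^{\Phi_j(t)-\Phi_j(s)}f(s)\,ds.$$
For $s$ between $t_j$ and $t$, the exponent is at most $h(I)$, because $\Phi_j(t)\le\Phi_j(t_j)$. Thus $\|\zeta\|_\infty\le Te^{h(I)}\|f\|_\infty$.

Back substitution in the triangular system gives a right inverse with $\Gamma=\Gamma_1=(CTe^{h(I)})^p$. By Lemma 5, every window of length $T$ satisfies
$$h(I)\ge\eta(T):=\frac{\omega(T)}{3p}-\log T-C.\tag{9}$$

*Step 2: Different depths occupy disjoint sets of times.* Define
$$d_j(t)=\sup\{\Phi_j(t)-\Phi_j(t'):\ t'\ge t,\ \Phi_j\le\Phi_j(t)\text{ on }[t,t']\}.$$
This function is Borel, since restricting to $t'\le t+N$ gives an upper semicontinuous function for each $N$. For fixed $j$, the sets
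$$\Omega_{j,m}=\{t:2^{m-1}<d_j(t)<2^m\},\qquad m=0,1,\dots,$$
are disjoint.

Suppose that $h(I)\ge2^m$, and choose $j,s_1,s,s_2$ attaining $h(I)$. Then $s$ minimizes $\Phi_j$ on $[s_1,s_2]$. For $d\in(2^{m-1},2^m)$, let $t_d$ be the last time in $[s_1,s]$ at which $\Phi_j=\Phi_j(s)+d$.

In the definition of $d_j(t_d)$, the time $t'=s$ is admissible, and no $t'\ge s_2$ is. Hence $d_j(t_d)=d$. It follows that $\Phi_j$ maps $\Omega_{j,m}\cap I$ onto a set containing an interval of length $2^{m-1}$. Therefore
$$|\Omega_{j,m}\cap I|\ge2^{m-1}/K.\tag{10}$$

*Step 3: Counting.* Let $T_m$ be the least $2^i$, $i\ge0$, with $\eta(2^i)\ge2^m$, and let $T_m=\infty$ if there is none. For each $m$, place $\lfloor N/T_m\rfloor$ nonoverlapping windows of length $T_m$ in $[0,N]$. By (9), (10) and disjointness,
$$\sum_m\Big\lfloor\frac N{T_m}\Big\rfloor\frac{2^{m-1}}K\le\sum_{j,m}|\Omega_{j,m}\cap[0,N]|\le pN.$$
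Dividing by $N$ and letting $N\to\infty$ gives $\sum_m2^m/T_m\le2Kp$.

The powers $2^m$ not exceeding $\eta(2^i)$ have sum at least $\eta(2^i)-1$. Hence
$$\sum_i2^{-i}\max\{\eta(2^i)-1,0\}\le\sum_m2^m\sum_{2^i\ge T_m}2^{-i}\le4Kp.$$
By the definition of $\eta$, $\sum_i2^{-i}\omega(2^i)<\infty$. Since $\omega$ is nondecreasing, (3) follows. □

## Appendix B: Proof of Theorem 2

Fix $R>R_0$, and let $\varphi_t$ be the flow at $g=0$. No equilibrium or periodic orbit meets the sphere $\|x\|=R$. Thus $(\varphi_t(x)-x)/t$, extended by $F$ at $t=0$, is a homotopy without zeros on this sphere. For large $t$, $\|\varphi_t(x)\|\le R_0$, so this field is homotopic to $-x$. Consequently,
$$\deg\big(F(\cdot,P_D^\circ),\{\|x\|<R\},0\big)=(-1)^p.\tag{11}$$

In particular, there is an equilibrium. Use it as $\bar x$ in Appendix A, so that $A$ is constant. Let $\Pi$ be the spectral projection for the eigenvalues with negative real part. On $[0,T]$, define
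$$(Gf)(t)=\int_0^te^{A(t-s)}\Pi f(s)\,ds-\int_t^Te^{A(t-s)}(I-\Pi)f(s)\,ds.$$
For $s\ge0$, $\|e^{As}\Pi\|\le Ce^{-cs}$ and $\|e^{-As}(I-\Pi)\|\le C(1+s)^{p-1}$. The second integral vanishes at $t=T$. Lemma 5 therefore applies with $\Gamma=CT^p$ and $\Gamma_1=C$, and gives $E(T)\ge cT^{-2p}$ for $T\ge1$. □

## Appendix C: Proof of Theorem 3

Write $F(x,g)$ and $y(x,g)$ for the maps along the load segment. Suppose, after reducing $g_0$, that every equilibrium with $|g|\le g_0$ has the optimal output. Fix $R>R_0$. By Lemma 2(a),
$$\big|y(x,g)-|g|\big|\le C\|F(x,g)\|^\theta\qquad\text{for }\|x\|\le R,\ |g|\le g_0.$$

Choose an integer $N\ge2/\theta$. By Sard's theorem, the map $F/g^N$ on $\{0<g<g_0\}$ has a regular value $f_0$. Every solution of
$$F(x,g)=g^Nf_0,\qquad\|x\|<R,\quad|g|<g_0,\tag{12}$$
satisfies $y=|g|+O(g^2)$, and the solutions with $g>0$ form a one-dimensional manifold $Z$.

For almost every $g>0$, the roots of (12) are nondegenerate, by Sard's theorem applied to the projection of $Z$ onto $g$. When $g$ is also small, their number is odd by (11). Thus Lemma 2(b) describes $Z$ near $g=0$ by an odd number of branches $x=\gamma(g^{1/m})$. Take $m$ minimal for each branch.

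The point $\gamma(0)$ is an equilibrium at $g=0$, so $\|\gamma(0)\|\le R_0$. By analyticity, $(\gamma(s),s^m)$ solves (12) for small negative $s$ as well. The function $y(\gamma(s),s^m)/s^m$ is meromorphic and tends to $1$ as $s\downarrow0$. It therefore tends to $1$ as $s\uparrow0$.

If $m$ were odd, negative $s$ would give $g<0$, and this limit would be $-1$. Hence every $m$ is even, and $\gamma(-g^{1/m})$ is also a branch of $Z$. It differs from the original branch because $m$ is minimal. The branches are thus grouped in pairs, which contradicts their odd number. □

## Appendix D: Proof of Lemma 4

Both state equations are odd in $(\xi,u)$, so it suffices to verify the resolution for positive inputs. Solutions exist for all future time because $\psi\ge0$. Time is measured from the beginning of the window.

*Part (a).* Put $W(t)=\exp\int_0^t\psi(\xi_k)$ and $\zeta=W\xi_k$. Then
$$\zeta^{(j)}=W\xi_{k-j},\qquad\zeta^{(k)}=Wu,\qquad|\zeta|\le\dot W+2W.$$
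Since $W$ is nondecreasing, $\tau^{-1}\int_0^\tau|\zeta|\le3W(\tau)$ for $\tau\ge1$. Lemma 3 with $\tau=1$ gives $\|\xi(1)\|\le C(1+\sup_{[0,1]}|u|)$, which is the required state bound.

Now let $u\ge\epsilon>0$ on $[0,3\tau]$, with $\tau\ge1$. Lemma 3 gives $\zeta^{(j)}(\tau)\ge-CW(\tau)\tau^{-j}$. On $[\tau,2\tau]$, $\zeta^{(k)}\ge\epsilon W(\tau)$. By Taylor's formula,
$$\zeta^{(j)}(2\tau)\ge W(\tau)\tau^{-j}\big(\epsilon\tau^k/k!-C\big),\qquad0\le j<k.$$

If $\epsilon\tau^k$ exceeds a constant depending only on $k$, all components of $\xi$ are therefore nonnegative on $[2\tau,3\tau]$. While $\xi_k\le1$ on this interval, the damping vanishes, so $\dot\xi_k\ge0$ and $\xi_k^{(k)}\ge\epsilon$. If also $\epsilon\tau^k\ge k!$, then $\xi_k$ reaches $1$ by time $3\tau$ and does not fall below it. This proves (a) with $T_0=3$.

*Part (b).* Replace $\omega$ by the larger function $\int_t^{t+1}\omega+\log(1+t)$. It is continuous, strictly increasing and unbounded, and it still satisfies (3). Put $\ell_j=32^j$ and, for large $j$, define $T_j$ by $\omega(4T_j)=\ell_j/64$.

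For large $h_0$, Tonelli's theorem gives
$$\int_{h_0}^\infty\frac{dh}{\omega^{-1}(h)}=\int_{\omega^{-1}(h_0)}^\infty\frac{\omega(t)-h_0}{t^2}\,dt<\infty.$$
Hence $\sum_j\ell_j/T_j<\infty$. Choose $j_0\ge1$ with $\sum_{j\ge j_0}\ell_j/T_j\le1/32$.

For $j\ge j_0$ and $m\in\mathbb Z$, define two blocks of level $j$:
$$[mT_j,mT_j+\ell_j)\ \text{ with sign }-1,\qquad[mT_j+\ell_j,mT_j+2\ell_j)\ \text{ with sign }+1.$$
Let $\kappa_0(t)$ be the sign of the block of lowest level containing $t$, or $0$ if there is none. Within a block of level $j$, lower levels occupy measure at most
$$\sum_{j_0\le i<j}2\ell_i(\ell_j/T_i+1)\le\ell_j\Big(\frac1{16}+\frac2{31}\Big)<\frac{\ell_j}6.$$

Let $\kappa$ be the convolution of $\kappa_0$ with a smooth probability density supported in $[0,1]$. This changes integrals over intervals by at most $2$. The integral of $\kappa$ over a block of level $j$ therefore has the sign of that block and magnitude at least $2\ell_j/3-2\ge\ell_j/2$.

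Suppose that $u\ge\epsilon:=8e^{-\ell_j/2}$. The following events occur in order.

1. While $\varrho=-\xi_1$ is positive, $\dot\varrho\le3\varrho-\varrho^2$ and $\dot\varrho\le\kappa\varrho$. The first inequality gives $\xi_1\ge-4$ from time $1$ onward. The second gives $\xi_1\ge-\epsilon/2$ at the end of the next complete negative block of level $j$.
2. When $|\xi_1|\le\epsilon/2$, $\dot\xi_1\ge\epsilon/2$. Two time units later, $\xi_1\ge\epsilon/2$, and this persists. After one more unit, the damping ensures $\xi_2\ge-3$.
3. During the next complete positive block of level $j$, $\xi_1\ge1$ at some time. Otherwise $\dot\xi_1\ge\kappa\xi_1$ throughout the block, which would give the final value at least $(\epsilon/2)e^{\ell_j/2}=4$.
4. During the following time unit, $\xi_1\ge1/e$. Since $\dot\xi_2\ge12\xi_1>0$ whenever $\xi_2\le1$, and $12/e>4$, the state $\xi_2$ reaches $1$ and stays at or above it.

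The total time is at most $2T_j+2\ell_j+5\le4T_j$. For $4T_j\le T<4T_{j+1}$,
$$8e^{-\ell_j/2}=8e^{-\omega(4T_{j+1})}\le8e^{-\omega(T)}.$$
Thus $8e^{-\omega(T)}$ is a resolution for $T\ge4T_{j_0}$.

Finally, $D^+|\xi_1|\le|u|+3|\xi_1|-\xi_1^2$ and $D^+|\xi_2|\le12|\xi_1|+2|\xi_2|-\xi_2^2$. These give the state bound after two time units. □

## Appendix E: Proof of Theorem 4

In this proof, $C$ and $c$ do not depend on $\delta$ or on the initial state. The constants in (8) may also depend on $\delta$.

By Assumption 2 and compactness, there is $r\in(0,1/4]$ with two properties. Distinct threshold values differ by more than $4r$, and for each load in $\mathcal D$ some generator satisfies
$$[\lambda^*-2r,\lambda^*+2r]\subset(\underline\lambda_i,\bar\lambda_i).$$
The slope of $S$ on this interval is at least $c$. Hence $\lambda^*(t)$ has Lipschitz constant $Cv$.

Call a comparator *correct* if its output is $1$ when its input is positive and $0$ when its input is negative. Let $J$ be a closed interval of length at most $4r$ containing $\lambda_1,\dots,\lambda_n$. Suppose that all comparators with thresholds outside $J$ are correct. Let $\lambda^\circ$ be the threshold value in $J$ if there is one, and any point of $J$ otherwise. Then (7) gives
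$$P_{Gi}=S_i(\lambda^\circ)+\chi_i(\lambda_i-\lambda^\circ),\qquad0\le\chi_i\le1/(2a_i).\tag{13}$$
Indeed, $\chi_i=\underline\sigma_i/(2a_i)$ if $\lambda^\circ=\underline\lambda_i$, and $\chi_i=(1-\bar\sigma_i)/(2a_i)$ if $\lambda^\circ=\bar\lambda_i$. In the remaining case, $P_{Gi}=S_i(\lambda_i)$.

Moreover, one may take $\chi_i=1/(2a_i)$ when $J\subset(\underline\lambda_i,\bar\lambda_i)$. If all comparators are correct, (13) holds for every $\lambda^\circ\in J$.

*Step 1: Entry into a neighborhood.* Put $\tilde\lambda=\lambda-\lambda_0\mathbf 1$ and $\nu=\lambda_0+\delta\mathbf 1^Tz$. From (6),
$$\dot z=-Mz+P_D-P_G,\qquad\dot{\tilde\lambda}=-M\tilde\lambda-\delta z_q\mathbf 1,\qquad\dot\nu=\delta\mathbf 1^T(P_D-P_G).\tag{14}$$
The vectors $P_D$ and $P_G$ are bounded. After a time depending only on $B$ and $\delta$, it follows that $\|z\|\le C$ and $\|\tilde\lambda\|\le C\delta$.

Let $0<\rho\le r/4$, and choose $\tau\ge T_0$ with $\varepsilon(\tau)\le\rho$. For small $\delta$ and after a further time $\tau$,
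$$|\nu(t)-\lambda_0(t)|\le\rho,\qquad|\lambda_i(s)-\lambda_0(t)|\le\rho\quad\text{for }s\in[t-\tau,t].$$
Every comparator whose threshold is at least $2\rho$ from $\lambda_0(t)$ is then correct. Applying (13) with $J=[\lambda_0-2\rho,\lambda_0+2\rho]$ gives
$$\dot\nu=\delta\big(S(\lambda^*)-S(\nu)+O(\rho)\big).$$

If $|\nu-\lambda^*|\ge r/4$, then $|S(\nu)-S(\lambda^*)|\ge cr$. Fix $\rho$ small enough that this term dominates. There is then $v_0>0$, depending on $\delta$, such that for $v\le v_0$ the distance $|\nu-\lambda^*|$ decreases at a uniform positive speed whenever it is at least $r/4$.

Consequently, for $t\ge t_0+t_1$, all $\lambda_i(t)$ lie within $r$ of $\lambda^*(t)$, and every comparator whose threshold is at least $r$ from $\lambda^*(t)$ is correct. Together with the state bounds for the comparators, this also proves ultimate boundedness.

*Step 2: Estimates on a window.* Fix $t$ and $T$ as in (8). If $v>v_0$, or if $vT$ exceeds a small fixed constant, (8) follows from the boundedness of $P_G$. Otherwise $\lambda^*(s)$ stays within $r$ of $\lambda^*(t)$ on $[t-T,t]$. Then (13) holds throughout this window with $J=[\lambda^*(t)-2r,\lambda^*(t)+2r]$, and
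$$c\le X(s):=\sum_i\chi_i(s)\le C.$$

Suppose more generally that (13) and these bounds hold on $[s_0,t]\subset[t-T,t]$ for some fixed $\lambda^\circ\in J$. Let $P^\circ$ have entries $S_i(\lambda^\circ)$, and define
$$g=\mathbf 1^T(P_D(t)-P^\circ),\qquad\tilde z=z-M^{-1}(P_D(t)-P^\circ),\qquad\mu=\lambda_0-\lambda^\circ+\delta\mathbf 1^T\tilde z.$$
Then $z_q=\tilde z_q+g$. With $m_0$ the least eigenvalue of $M$, set
$$Y=\|\tilde z\|+\frac{m_0}{2\sqrt n\,\delta}\|\tilde\lambda\|.$$
It follows that $\lambda_i-\lambda^\circ=\mu+O(\delta Y)$. By Step 1, $|\mu(s_0)|+Y(s_0)\le C$. Equations (13) and (14) give
$$\begin{aligned}\dot\mu&=\delta\big(g-X\mu+O(vT+\delta Y)\big),\\D^+Y&\le-\tfrac12m_0Y+C(|\mu|+\delta Y+|g|+vT).\end{aligned}\tag{15}$$

For small $\delta$, the function $V=|\mu|+\delta^{3/2}Y$ satisfies
$$D^+V\le-c\delta V+C\delta(|g|+vT).$$
Write $\vartheta(s)=vT+e^{-c\delta(s-s_0)}$, reducing $c$ when necessary. The last inequality gives $|\mu|\le C(|g|+\vartheta)$. The second line of (15) then gives $Y\le C(|g|+\vartheta)$.

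Substitute this bound into the first line of (15) and use variation of constants with $c\le X\le C$. This yields $\operatorname{sgn}(g)\mu\ge(c-C\delta)|g|-C\vartheta$. Thus, for small $\delta$,
$$|\lambda_i-\lambda^\circ|\le C(|g|+\vartheta),\qquad\operatorname{sgn}(g)(\lambda_i-\lambda^\circ)\ge c|g|-C\vartheta.\tag{16}$$

*Step 3: Two cases.* Take $s_0=t-T$. Let $\lambda^\circ$ be the threshold value in $J$, or $\lambda^*(t)$ if there is none. Put
$$\Delta=\varepsilon(T/3)+e^{-c\delta T/3}+vT,$$
and let $K$ be a large constant.

Suppose first that $|g|\le K\Delta$. The slope bound for $S$ gives $|\lambda^*(t)-\lambda^\circ|\le C|g|$. By (13) and (16), the dispatch error at time $t$ is $O(\Delta)$.

Suppose instead that $|g|>K\Delta$. By (16), on the last two thirds of the window every $\lambda_i-\lambda^\circ$ has the sign of $g$ and magnitude at least $\varepsilon(T/3)$. All comparators are therefore correct on the last third.

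On that third, (13) holds with $\lambda^\circ=\lambda^*(t)$, for which $g=0$. Applying (16) with $s_0=t-T/3$ bounds the dispatch error by $C(vT+e^{-c\delta T/3})$. In both cases (8) follows. □
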